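\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{emp}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The cost of egalitarian-equivalence under Bayesian incentive compatibility in multi-object allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what \textit{egalitarian-equivalence} costs when $m$ identical objects are allocated among $n$ unit-demand agents, truth-telling need only be a Bayesian equilibrium, losers may be compensated, and participation is voluntary ex post.
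First, suppose that a fixed fraction of the agents must go without an object. For regular one-parameter preferences and regular priors, which allow income effects, risk aversion, and correlation, a mechanism that never runs a deficit allocates only a bounded expected number of objects, however large $n$ and $m$ are.
Second, for quasi-linear preferences and i.i.d.\ valuations with a positive continuous density on $[0,1]$, we determine the least worst-case deficit compatible with \textit{efficiency}, including the leading constant, as $\min\{m,n-m\}\to\infty$. For uniform valuations it is asymptotic to $\sqrt{2\pi/3}\,\big(m(n-m)/n\big)^{3/2}$.
In that environment we also derive the asymptotic trade-off between deficit and surplus when $m/n$ tends to a limit in $(0,1/2)$. A similar deficit formula holds for heterogeneous objects.
\end{abstract}

\section{Introduction}\label{sec:introduction}

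We consider a public agency that assigns $m$ identical objects, such as licenses or housing units, to $n>m$ agents and may use monetary transfers. Each agent wants at most one object and privately knows her valuation.
An allocation is \textit{egalitarian-equivalent} \citep{PS78} if all agents are indifferent between what they receive and one common reference bundle. The criterion was proposed because it is compatible with efficiency in very general economies. We ask how much of this compatibility survives private information.

\citet{KS25} show that almost none of it survives \textit{strategy-proofness}, \textit{individual rationality}, and \textit{no subsidy}: objects can be allocated only when the $n-m$ lowest valuations coincide. They then ask whether weaker incentive constraints ease the conflict. Under \textit{non-obvious manipulability} they obtain a possibility result, which they describe as very limited.

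Two explanations of their negative result remain. Dominant strategies may be too demanding. Alternatively, \textit{no subsidy} may be to blame, since it forbids using the winners' payments to compensate the losers. We relax both requirements. We ask only for \textit{Bayesian incentive compatibility}, and we allow any transfers whose total deficit never exceeds a budget $D\ge0$. Valuations lie in $[0,1]$, and \textit{egalitarian-equivalence} and \textit{individual rationality} are required at each profile.

Our first result is that these relaxations achieve very little without outside money. If $m\le(1-\varepsilon)n$ and $D$ is at most a small multiple of $n$, then the expected number of allocated objects is at most
\[
C\,(1+D^{2/3}),
\]
where $C$ does not depend on $n$, $m$, or $D$ (Theorem \ref{thm1}). In particular, a self-financing mechanism allocates a bounded expected number of objects, however many are available. The result holds on regular one-parameter domains, which allow income effects and risk aversion. Valuations may be asymmetric and correlated, provided that they are conditionally independent with densities bounded above and away from zero.

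Our other results concern quasi-linear, risk-neutral agents with i.i.d.\ types. For a positive continuous density, Theorem \ref{thm2} identifies the least budget that makes \textit{efficiency} attainable, up to a factor $1+o(1)$ as $\min\{m,n-m\}\to\infty$. For the uniform distribution it is
\[
\sqrt{\frac{2\pi}{3}}\left(\frac{m(n-m)}{n}\right)^{3/2}.
\]
When $m$ is a fixed fraction of $n$, this exceeds the value of all the objects by a factor of order $\sqrt n$. Without \textit{individual rationality}, the same formula gives the least range over which revenue must fluctuate. Hence, when there are many winners and many losers, no efficient, egalitarian-equivalent, and Bayesian incentive compatible mechanism balances the budget (Corollary \ref{cor2}).

Theorem \ref{thm3} describes what smaller budgets achieve when $m/n$ converges to a limit in $(0,1/2)$. Below an explicit critical budget $d_0n$, the best surplus grows like $D^{2/3}$. At the critical budget it jumps to the surplus of a uniform lottery. To first order it stays at that level until the budget is of order $n^{3/2}$, and it then rises to the first best. Theorem \ref{thm4} gives the corresponding deficit formula for heterogeneous objects and packages, under a non-degeneracy condition.

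The results have a common explanation. Under \textit{egalitarian-equivalence}, an agent's welfare is determined by the reference bundle, so an information rent for one agent must be paid to everybody. Selecting the $k$ highest valuations requires rents of order $k/n$. A single payment that responds in this way to each of $k$ agents must range over an interval of order $\sqrt k\cdot k/n$. Paying it to all $n$ agents costs about $k^{3/2}$, whereas selling $k$ objects raises at most $k$.

Section \ref{sec:literature} discusses earlier work, and Section \ref{sec:model} describes the model. Section \ref{sec:mechanism} introduces dividend mechanisms. Section \ref{sec:results} bounds the number of allocated objects. Section \ref{sec:relaxing} studies larger budgets, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Related literature}\label{sec:literature}

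\subsection{Egalitarian-equivalence and incentives}

\citet{Crawford79} and \citet{Demange84} implement efficient egalitarian-equivalent allocations when the agents know each other's preferences. Under private information, most studies use dominant strategies. \citet{Ohseto04} shows that \textit{egalitarian-equivalence}, \textit{strategy-proofness}, and \textit{budget balance} are incompatible. \citet{Yengin12} describes egalitarian-equivalent Groves mechanisms. \citet{Shinozaki22}, for heterogeneous objects, and \citet{KS25}, for identical objects, show that objects are rarely allocated when losers cannot be subsidized. \citet{dCPW12} define an interim version of egalitarian-equivalence and show that it can conflict with interim incentive efficiency.

We keep the original ex post criterion and use Bayesian incentive constraints. We also measure the conflict, both in objects and in money.

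\subsection{Equal surplus in auctions}

The closest Bayesian result is due to \citet{FLMMP26}. For independent signals and any monotone allocation rule, they construct Bayesian incentive compatible and interim individually rational payments that equalize the realized surpluses of all bidders. With private values, equal surplus is the case of \textit{egalitarian-equivalence} in which the reference bundle contains no object. Our results show how sharply the picture changes when participation and budget constraints must hold ex post. \citet{LHB26} minimize the worst-case deficit of efficient two-sided trade, without a fairness requirement.

\subsection{Large economies}

In large economies, incentive compatibility is closely connected to \textit{envy-freeness} \citep{CL81,AB19}, so some tension with \textit{egalitarian-equivalence} is to be expected.
Our lower bounds build on an idea from public good provision: many independent agents cannot all have much influence on one bounded variable \citep{Rob89,MP90,AS00}. \citet{Hellwig03} and \citet{XX21} study the resulting $\sqrt n$ scale. The Gaussian constant in our formulas is the one familiar from the influences of majority rule \citep[Chapter 5]{OD14}.

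In our problem the objects are private goods, and it is the fairness criterion that creates the public variable. Moreover, the bound on this variable is endogenous, because selling more objects finances larger compensations. Theorem \ref{thm1} requires controlling this feedback.

\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents, and let $m$ be the number of objects, where $1\le m<n$. A \textbf{bundle} is a pair $z_i=(x_i,t_i)\in\{0,1\}\times\R$, where $x_i$ indicates whether agent $i$ receives an object and $t_i$ is her payment. An \textbf{allocation} is a list $(z_i)_{i\in N}$ with $\sum_ix_i\le m$.

A \textbf{domain} is a family of complete and transitive preferences over bundles, indexed by $\theta\in[0,1]$. As in \citet{KS25}, paying less is strictly better, receiving an object is weakly better at each payment, and each change in $x_i$ can be exactly offset by money. The index $\theta$ is the \textbf{valuation}: type $\theta$ is indifferent between $(1,\theta)$ and $(0,0)$. The \textbf{money equivalent} $e(z_i;\theta)$ is the number $y$ such that type $\theta$ is indifferent between $z_i$ and $(0,-y)$. Agents maximize the expectation of
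\[
u(z_i;\theta)=w\big(e(z_i;\theta);\theta\big),
\]
where $w(\cdot\,;\theta)$ is strictly increasing and $w(0;\theta)=0$.

The profile of valuations $v=(v_i)_{i\in N}$ is drawn from a common prior. A \textbf{mechanism} $f=(x,t)$ assigns an allocation to each reported profile. It may also depend on an independent random seed, which we suppress in the notation. All functions are measurable, and interim expected utilities are finite. We write
\[
K=\sum_{i\in N}x_i,\qquad W=\sum_{i\in N}x_iv_i,\qquad S=\sum_{i\in N}v_i
\]
for the number of allocated objects, the \textbf{surplus}, and the sum of the valuations.

The first three properties must hold for each profile and each value of the seed.
\begin{description}
\item[Egalitarian-equivalence.] There is a \textbf{reference bundle} $z_0\in\{0,1\}\times\R$ such that $e(f_i(v);v_i)=e(z_0;v_i)$ for each $i\in N$.
\item[Individual rationality.] For each $i\in N$, $e(f_i(v);v_i)\ge0$.
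\item[$D$-bounded deficit.] $-\sum_{i\in N}t_i(v)\le D$, where $D\ge0$.
\end{description}
We call the case $D=0$ \textit{no deficit}. It is weaker than \textit{no subsidy}, which requires each $t_i(v)$ to be non-negative. The next property is weaker than \textit{strategy-proofness}.
\begin{description}
\item[Bayesian incentive compatibility.] For each $i\in N$ and each $\theta,\theta'\in[0,1]$,
\[
\E\big[u(f_i(\theta,v_{-i});\theta)\mid v_i=\theta\big]\ge \E\big[u(f_i(\theta',v_{-i});\theta)\mid v_i=\theta\big].
\]
\end{description}
A mechanism is \textbf{$D$-admissible} if it satisfies these four properties. By the revelation principle, our negative results cover every Bayesian equilibrium of every game form whose equilibrium outcomes satisfy the first three properties for the true preferences.

Our sharp results concern the following special case.

\begin{dfn}
In the \textbf{standard environment}, $u((x_i,t_i);\theta)=\theta x_i-t_i$, and the valuations are i.i.d.\ with a distribution $G$ that has a positive and continuous density $g$ on $[0,1]$.
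\end{dfn}

In this environment, a mechanism satisfies \textbf{efficiency} if $x(v)$ always maximizes $W$. Inside expectations, $\theta$ denotes a draw from $G$, and $\mu=\E\theta$. The distribution $G$ is fixed in all asymptotic statements. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $y_+=\max\{y,0\}$.

Let $Q_i(\theta)=\E[x_i\mid v_i=\theta]$ and $U_i(\theta)=\E[x_iv_i-t_i\mid v_i=\theta]$.

\begin{fact}[\citealp{Myerson81}]\label{fact:myerson}
In the standard environment, a mechanism is Bayesian incentive compatible if and only if, for each $i\in N$, $Q_i$ is nondecreasing and $U_i(\theta)=U_i(0)+\int_0^\theta Q_i$ for each $\theta$.
\end{fact}

\section{The dividend mechanism}\label{sec:mechanism}

This section concerns the standard environment. We introduce the mechanisms used in all of our constructions.

\begin{dfn}
A mechanism is a \textbf{dividend mechanism} if there are functions $\lambda$ and $c$ of the reports and the seed, with values in $\{0,1\}$ and $\R$, such that for each $i\in N$,
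\[
t_i=(x_i-\lambda)v_i-c .
\]
\end{dfn}

If $\lambda=0$, each winner pays her bid. If $\lambda=1$, each loser is paid her bid. In both cases everybody also receives the \textbf{dividend} $c$. A truthful agent obtains $\lambda v_i+c$, so $c\ge0$ guarantees \textit{individual rationality}. The deficit is
\begin{equation}\label{eq:deficit}
-\sum_{i\in N}t_i=nc+\lambda S-W .
\end{equation}

\begin{prop}\label{prop1}
In the standard environment, a mechanism satisfies egalitarian-equivalence if and only if it is a dividend mechanism. A dividend mechanism is Bayesian incentive compatible if and only if, for each $i\in N$, $Q_i$ is nondecreasing and
$\E[\lambda v_i+c\mid v_i=\theta]-\int_0^\theta Q_i$
does not depend on $\theta$.
\end{prop}

Drawing $\lambda=1$ with probability $\beta$ supplies the linear part $\beta\theta$ of an information rent $U(\theta)$. The dividend must supply the rest. We measure the rest by
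\[
\sigma(U)=\min_{\beta\in[0,1]}\sqrt{\Var\big(U(\theta)-\beta\theta\big)} .
\]

To give each agent a prescribed interim payoff $r(v_i)$, up to a constant, one could use the dividend $\sum_jr(v_j)$. Its range grows linearly in $n$. The next proposition produces exactly the same incentives with a range of order $\sqrt n$.

\begin{prop}\label{prop2}
For each $\eta>0$ there is $\rho_0>0$ with the following property. Let $v_1,\dots,v_n$ be i.i.d.\ in any measurable space, and let $r$ be a function with
\[
\E r(v_1)=0,\qquad s=\sqrt{n\,\E r(v_1)^2}\in(0,\infty),\qquad \sup|r|\le\rho_0s .
\]
Then there is a function $c(v)$ with values in $[0,(\sqrt{2\pi}+\eta)s]$ such that, for each $i$, $\E[c(\theta,v_{-i})]-r(\theta)$ does not depend on $\theta$.
\end{prop}

The construction reads the reports one at a time. Each report moves an account by a multiple of $r(v_j)$, and the multiple depends only on earlier reports. This makes the incentives exactly proportional to $r$. The multiples are chosen, as in the replication of a digital option, so that the account ends near one of two values.

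\section{Results}\label{sec:results}

\subsection{Regularity of the domain and the prior}

Our first theorem needs neither quasi-linearity nor independence.

\begin{dfn}
A domain, together with its utility function, is \textbf{regular} if
\begin{itemize}
\item[(i)] there is $\kappa\in(0,1]$ such that $e((1,t);\theta')-e((1,t);\theta)\ge\kappa(\theta'-\theta)$ for each $t\in\R$ and each $\theta<\theta'$, and
\item[(ii)] the derivatives $w_y(y;\theta)$ and $w_{yy}(y;\theta)$ exist and are continuous on $\R_+\times[0,1]$, and $w_y>0$ there.
\end{itemize}
\end{dfn}

\begin{emp}
Quasi-linear preferences satisfy (i) with $\kappa=1$. More generally, let type $\theta$ rank bundles by $P(\theta)x_i-P(t_i)$, where $P(0)=0$ and the difference quotients of $P$ lie in $[1,1/\kappa]$. These preferences satisfy (i), and they include soft budget constraints and income effects of either sign. Condition (ii) allows any smooth attitude toward risk, which may vary with the type.
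\end{emp}

\begin{dfn}
Let $b\ge1$. A prior is \textbf{$b$-regular} if there is a random state $\omega$ such that, given $\omega$, the valuations are independent and have densities $g_i(\cdot\mid\omega)$ on $[0,1]$ with values in $[1/b,b]$.
\end{dfn}

The standard environment has a regular domain and a $b$-regular prior for some $b$.

\subsection{A bound on the number of allocated objects}

\begin{thm}\label{thm1}
Fix a regular domain, $b\ge1$, and $\varepsilon\in(0,1)$. There are $C,\delta>0$ such that the following holds for each $n$, each $m\le(1-\varepsilon)n$, each $D\in[0,\delta n]$, and each $b$-regular prior. If a mechanism satisfies egalitarian-equivalence, Bayesian incentive compatibility, individual rationality, and $D$-bounded deficit, then
\[
\E K\le C\,(1+D^{2/3}).
\]
\end{thm}

\begin{cor}\label{cor1}
Under the assumptions of Theorem \ref{thm1}, a mechanism with no deficit allocates at most $C$ objects in expectation. Thus the expected fraction of the objects that it allocates tends to zero as $m\to\infty$.
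\end{cor}

Theorem \ref{thm3} below shows that the exponent $2/3$ is sharp. Correlation through the state $\omega$ does not help the designer. In \citet{CM88}, each agent faces her own side bet. Here the realized welfare of all agents is tied to a single reference bundle.

The next example shows that the bound in Corollary \ref{cor1} cannot be replaced by one that tends to zero.

\begin{emp}
In the standard environment, let $p=1-1/n$. Give the objects to a set $T$ that maximizes $\sum_{j\in T}(v_j-p)$ subject to $|T|\le m$. Let $c$ be the maximum, and let $\lambda=0$. An agent's utility equals this objective evaluated at her true valuation, so the mechanism is strategy-proof. It has no deficit because $n(v_j-p)\le v_j$. It allocates at least one object with probability $1-G(p)^n\to1-\exp(-g(1))$.
\end{emp}

\subsection{Independence}

Each property in Corollary \ref{cor1} is needed. The following mechanisms for the standard environment are efficient, and each satisfies the other three properties.

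\begin{emp}[Dropping \textit{egalitarian-equivalence}]
The Vickrey mechanism.
\end{emp}

\begin{emp}[Dropping \textit{Bayesian incentive compatibility}]
The pay-as-bid mechanism, that is, $\lambda=0$ and $c=0$.
\end{emp}

\begin{emp}[Dropping \textit{individual rationality}]
The Groves mechanism with $\lambda=0$ and $c=W-(n-1)m/n$. By \eqref{eq:deficit}, its deficit is $(n-1)(W-m)\le0$.
\end{emp}

\begin{emp}[Dropping \textit{no deficit}]
Let $U\ge0$ be the interim utility in the Vickrey mechanism. Let $\lambda=0$ and $c=\prod_jU(v_j)/(\E U(\theta))^{n-1}$. Then $\E[c\mid v_i]=U(v_i)$, so the mechanism is Bayesian incentive compatible and has the same expected revenue as the Vickrey mechanism. Thus a budget constraint in expectation is not enough for Theorem \ref{thm1}, because it permits very large dividends at very unlikely profiles.
\end{emp}

\section{Relaxing no deficit}\label{sec:relaxing}

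\subsection{Achieving efficiency}

Consider the standard environment. Let $D^*(n,m)$ be the infimum of the budgets $D$ for which an efficient $D$-admissible mechanism exists. The Groves mechanism with $\lambda=0$ and $c=W$ shows that $D^*(n,m)\le(n-1)m$.

We also consider the problem without a participation constraint. Let $D^{**}(n,m)$ be the infimum of the numbers $D$ for which some efficient, egalitarian-equivalent, and Bayesian incentive compatible mechanism keeps $\sum_it_i$ in a fixed interval of length $D$.

For $\alpha\in(0,1)$, let $p_\alpha=G^{-1}(1-\alpha)$ be the market-clearing price, and let $\sigma_\alpha$ be the value of $\sigma$ at the function $\theta\mapsto(\theta-p_\alpha)_+$.

\begin{thm}\label{thm2}
In the standard environment, as $\min\{m,n-m\}\to\infty$,
\[
D^*(n,m)\sim D^{**}(n,m)\sim\sqrt{2\pi}\;\sigma_{m/n}\,n^{3/2}.
\]
The right-hand side is of order $\min\{m,n-m\}^{3/2}$. Both values are attained asymptotically by deterministic mechanisms.
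\end{thm}

There is no restriction on the ratio $m/n$. For the uniform distribution, a direct calculation gives $\sigma_\alpha^2=\alpha^3(1-\alpha)^3/3$, and so
\[
D^*(n,m)\sim\sqrt{\frac{2\pi}{3}}\left(\frac{m(n-m)}{n}\right)^{3/2}.
\]
The cost depends on the smaller of the two groups, the winners and the losers. This is in line with the observation of \citet{KS25} that the Vickrey mechanism is egalitarian-equivalent when there is only one loser.

The statement about $D^{**}$ gives a Bayesian counterpart, for efficient mechanisms in large markets, of the impossibility theorem of \citet{Ohseto04}.

\begin{cor}\label{cor2}
In the standard environment, there is $\ell_0$, depending only on $G$, such that if $\min\{m,n-m\}\ge\ell_0$, then no mechanism satisfies efficiency, egalitarian-equivalence, Bayesian incentive compatibility, and budget balance $(\sum_it_i\equiv0)$.
\end{cor}

\subsection{Welfare}

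Let $W^*(n,m,D)$ be the supremum of $\E W$ over the $D$-admissible mechanisms. Given $\alpha\in(0,1)$, let
\[
d_0=\int_0^{p_\alpha}\theta\,dG(\theta).
\]
For $Q\colon[0,1]\to[0,1]$, write $U_Q(\theta)=\int_0^\theta Q$. For $d\ge0$, let $V(d)$ be the maximum of $\E[\theta Q(\theta)]$ over the nondecreasing functions $Q\colon[0,1]\to[0,1]$ such that
\[
\E Q(\theta)\le\alpha\qquad\text{and}\qquad\sqrt{2\pi}\,\sigma(U_Q)\le d .
\]
The maximum exists by Helly's selection theorem.

\begin{thm}\label{thm3}
In the standard environment, let $n\to\infty$ and $m/n\to\alpha\in(0,1/2)$.
\begin{itemize}
\item[(i)] If $D\to\infty$ and $\limsup D/n<d_0$, then
$W^*(n,m,D)\sim\left(\dfrac{3\,g(1)^2D^2}{2\pi}\right)^{1/3}$.
\item[(ii)] If $\liminf D/n>d_0$ and $D/n^{3/2}\to0$, then $W^*(n,m,D)\sim m\mu$.
\item[(iii)] If $D/n^{3/2}\to d\in(0,\infty)$, then $W^*(n,m,D)\sim nV(d)$.
\end{itemize}
\end{thm}

The amount $d_0n$ is the cost of paying the $n-m$ lowest types their valuations. Below it, a reference bundle containing an object is almost never affordable, and a vanishing fraction of the objects is allocated. Above it, all objects can be allocated. However, outperforming a uniform lottery by a fixed percentage requires a budget of order $n^{3/2}$. Finally, $V(d)$ equals the first-best surplus per agent if and only if $d\ge\sqrt{2\pi}\,\sigma_\alpha$. Hence even asymptotic efficiency requires, to first order, the full budget in Theorem \ref{thm2}.

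\subsection{Heterogeneous objects}\label{subsec:hetero}

Fix a finite set $\mathcal A$ of packages that contains the empty package. A type is a vector $\theta$ in a convex Borel set $\Theta\subseteq[0,1]^{\mathcal A}$, with $\theta(\emptyset)=0$. Types are i.i.d.\ with an arbitrary distribution. Agents are risk neutral, and the utility from package $a$ at payment $t_i$ is $\theta(a)-t_i$. The four properties are defined as before, with reference bundles in $\mathcal A\times\R$.

An \textbf{allocation rule} assigns packages to the agents, subject to any feasibility constraints. It \textbf{has rent $U$} if some payments make it Bayesian incentive compatible and give each agent the interim utility $U$, up to an additive constant. For example, every symmetric surplus-maximizing rule has a rent. Let $\Delta(\mathcal A)$ be the set of lotteries over packages, and let
\[
\sigma(U)=\min_{\beta\in\Delta(\mathcal A)}\sqrt{\Var\big(U(\theta)-\beta\cdot\theta\big)} .
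\]
For identical objects and unit demand this is the earlier definition.

\begin{thm}\label{thm4}
In this environment, for each $n$ let $x^n$ be an allocation rule for $n$ agents that has rent $U^n$. Assume that $\sqrt n\,\sigma(U^n)\to\infty$. Then the infimum of the budgets $D$ for which $x^n$ is the allocation rule of a $D$-admissible mechanism is asymptotic to $\sqrt{2\pi}\,\sigma(U^n)\,n^{3/2}$.
\end{thm}

\section{Conclusion}\label{sec:conclusion}

Replacing dominant strategies by Bayesian equilibrium does not remove the conflict found by \citet{KS25}, even when the losers may be compensated. In regular environments where a fixed fraction of the agents must lose, a self-financing egalitarian-equivalent mechanism with ex post voluntary participation allocates a bounded expected number of objects (Theorem \ref{thm1}). In the standard environment, outside money restores efficiency at a cost of order $\min\{m,n-m\}^{3/2}$, and we have determined the leading constant (Theorem \ref{thm2}).

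The sharp formulas are asymptotic, and the mechanisms that attain them use the prior. We have not determined the best constant in Corollary \ref{cor1}, the surplus at the critical budget $d_0n$, or the cost of efficiency under income effects.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

We write $\|Z\|_p=(\E|Z|^p)^{1/p}$ and $v_{\min}=\min_iv_i$. Let $L$ be the sum of the $n-m$ lowest valuations. The letter $C$ denotes positive constants that may change from line to line. They depend only on the domain, $b$, and $\varepsilon$, or on $G$ in the standard environment.

\subsection{Preliminary lemmas}

\begin{fact}\label{fact:sums}
Let $Z$ be a sum of independent mean-zero variables, each bounded by $a$ in absolute value.
\begin{itemize}
\item[(i)] If $k\ge1$ and $\Var Z\le a^2k$, then $\E\exp(\tau|Z|/\sqrt k)\le2\exp\big(\tau^2a^2\exp(\tau a)/2\big)$ for each $\tau\ge0$.
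\item[(ii)] $\E Z^4\le3(\Var Z)^2+a^2\Var Z$.
\item[(iii)] Along any sequence with $a/\|Z\|_2\to0$, $Z/\|Z\|_2$ converges in law to a standard normal variable, and $\E Z_+\sim\|Z\|_2/\sqrt{2\pi}$.
\end{itemize}
\end{fact}

Part (i) follows by applying $\exp(y)\le1+y+y^2\exp(|y|)/2$ to each term. Part (ii) follows by expansion. Part (iii) is Lindeberg's theorem together with uniform integrability.

In the rest of this subsection, the domain is regular, the prior is $b$-regular, $m\le(1-\varepsilon)n$, $D\le n$, and $f$ is $D$-admissible. Let $A$ be the event that the money equivalents $e(f_i(v);v_i)$ are not all equal. Outside $A$, let $c$ be their common value. Let $\bar c=2/\varepsilon$.

\begin{lem}\label{lem:structure}
\begin{itemize}
\item[(i)] Outside $A$, $0\le c\le(D+K)/(\varepsilon n)\le\bar c$.
\item[(ii)] On $A$, $D\ge\kappa L-nv_{\min}$.
\item[(iii)] For each $i\in N$, $0\le u(f_i(v);v_i)\le C$.
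\end{itemize}
\end{lem}

\begin{proof}
By \textit{individual rationality}, each winner pays at most $1$. Hence the losers, of whom there are at least $\varepsilon n$, receive at most $D+K\le2n$ in total. Outside $A$ each loser receives $c\ge0$. This proves (i).

On $A$, the reference bundle has the form $(1,t_0)$, and each winner pays $t_0$. \textit{Individual rationality} gives $e((1,t_0);v_{\min})\ge0$, that is, $t_0\le v_{\min}$. Each loser $j$ receives
\[
e((1,t_0);v_j)\ge\kappa(v_j-v_{\min})\ge\kappa v_j-v_{\min}.
\]
Summing over all agents proves (ii).

On $A$, each loser also receives at least $-t_0$, because the object is weakly desirable. Hence $t_0\ge-\bar c$, and each money equivalent is at most $e((1,-\bar c);1)$. Together with (i), this proves (iii).
\end{proof}

Given $k\ge1$, define
\[
\zeta_i=\frac{n(1-v_i)}{k},\qquad J=\E\sum_{i\in N}x_i\log(1+\zeta_i).
\]
The next lemma limits the designer's ability to concentrate sales on exceptional events.

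\begin{lem}\label{lem:decouple}
For each random variable $Y\ge0$, $\E[KY]\le2J+2bk\,\|\exp Y\|_2$.
\end{lem}

\begin{proof}
For $x\in\{0,1\}$ and real $y$ and $a$, we have $xy\le xa+\exp(y-a)$. Taking $a=2\log(1+\zeta_i)$ and summing over $i$ gives
\[
KY\le2\sum_ix_i\log(1+\zeta_i)+Z\exp Y,\qquad\text{where } Z=\sum_i(1+\zeta_i)^{-2}.
\]
Given $\omega$, $Z$ is a sum of independent variables in $[0,1]$, and its mean is at most $bk\int_0^\infty(1+\zeta)^{-2}d\zeta=bk$. Hence $\E Z^2\le(bk)^2+bk\le(2bk)^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:main}
There is a constant $k_0\ge1$ such that for each $k\ge k_0$,
\[
J\le C\left(\frac{D}{\sqrt k}+\sqrt k+n^2\,\Prob(A)\right).
\]
\end{lem}

\begin{proof}
\textsc{Step 1.} \textit{We add up the constraints that no type $\theta\ge1/2$ gains by reporting $2\theta-1$.}

Let $\psi(\theta)=(1+n(1-\theta)/k)^{-2/3}$ and $\hat v_i=(1+v_i)/2$. Define
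\[
a_i=\psi(v_i)\one\{v_i\ge1/2\},\qquad
\hat a_i=\psi(\hat v_i)\,\frac{g_i(\hat v_i\mid\omega)}{2g_i(v_i\mid\omega)} .
\]
Since $\psi(v_i)\le\psi(\hat v_i)\le2\psi(v_i)$,
\begin{equation}\label{eq:weights}
\psi(v_i)/(2b^2)\le\hat a_i\le b^2\psi(v_i).
\end{equation}
For each bounded or non-negative function $h$, a change of variables gives
\begin{equation}\label{eq:change}
\E[a_ih(2v_i-1,v_i)\mid\omega]=\E[\hat a_ih(v_i,\hat v_i)\mid\omega].
\end{equation}
By conditional independence, this remains true if we also condition on $v_{-i}$ and the seed. Multiply the incentive constraint of type $v_i$ by $a_i$ and take expectations. By \eqref{eq:change},
\begin{equation}\label{eq:ic}
\E[a_iu(f_i(v);v_i)]\ge\E[a_iu(f_i(2v_i-1,v_{-i});v_i)]=\E[\hat a_iu(f_i(v);\hat v_i)].
\end{equation}

By regularity, $e(f_i(v);\hat v_i)\ge e(f_i(v);v_i)+\kappa x_i(1-v_i)/2$. In particular, $u(f_i(v);\hat v_i)\ge0$. Outside $A$,
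\[
u(f_i(v);v_i)=w(c;v_i),\qquad u(f_i(v);\hat v_i)\ge w(c;\hat v_i)+\gamma x_i(1-v_i),
\]
where $\gamma>0$ is $\kappa/2$ times the minimum of $w_y$ on $[0,\bar c+1]\times[0,1]$. Define
\[
X(y)=\sum_i\big(a_iw(y;v_i)-\hat a_iw(y;\hat v_i)\big).
\]
Sum \eqref{eq:ic} over $i$. On $A$, use Lemma \ref{lem:structure} (iii) and $\hat a_i\le b^2$. We obtain
\[
\gamma\,\E\sum_i\hat a_ix_i(1-v_i)\le\E[\one_{A^c}X(c)]+Cn\Prob(A).
\]
For $\zeta\ge0$, we have $\log(1+\zeta)\le3\big((1+\zeta)^{1/3}-1\big)\le3\zeta(1+\zeta)^{-2/3}$. By \eqref{eq:weights}, it follows that $\hat a_i(1-v_i)\ge k\log(1+\zeta_i)/(6b^2n)$. Therefore
\begin{equation}\label{eq:step1}
kJ\le Cn\,\E[\one_{A^c}|X(c)|]+Cn^2\Prob(A).
\end{equation}

\textsc{Step 2.} \textit{We bound $X(c)$, however $c$ depends on the reports.}

Let $X^*=|X'(0)|+\int_0^{\bar c}|X''(y)|\,dy$. Since $X(0)=0$, Lemma \ref{lem:structure} (i) gives, outside $A$,
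\begin{equation}\label{eq:step2}
|X(c)|\le cX^*\le\frac{D+K}{\varepsilon n}\,X^* .
\end{equation}
Fix $\omega$ and $y\in[0,\bar c]$. By \eqref{eq:change}, both $X'(0)$ and $X''(y)$ are sums of independent mean-zero terms. The $i$-th term is bounded by $C\psi(v_i)\le C$, and
\[
\sum_i\E[\psi(v_i)^2\mid\omega]\le bk\int_0^\infty(1+\zeta)^{-4/3}d\zeta=3bk .
\]
Thus Fact \ref{fact:sums} (i) applies to these sums. Moreover, $X^*/(1+\bar c)$ is an average of their absolute values. Jensen's inequality therefore gives $\E\exp(2X^*/\sqrt k)\le C$. It follows that $\E X^*\le C\sqrt k$. Lemma \ref{lem:decouple} with $Y=X^*/\sqrt k$ gives $\E[KX^*]\le\sqrt k\,(2J+Ck)$.

\textsc{Step 3.} Substituting these bounds and \eqref{eq:step2} into \eqref{eq:step1}, we obtain
\[
kJ\le C\big(D\sqrt k+\sqrt k\,J+k^{3/2}+n^2\Prob(A)\big).
\]
Note that $J$ is finite. If $k$ exceeds a constant, then $C\sqrt k\le k/2$. Moving the term in $J$ to the left and dividing by $k/2$ proves the lemma.
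\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

The bundle $(\lambda,-c)$ is a reference bundle if and only if $x_iv_i-t_i=\lambda v_i+c$ for each $i$. This is the definition of a dividend mechanism. For an egalitarian-equivalent mechanism, a measurable choice is to set $\lambda=0$ exactly when all realized utilities are equal. The second statement follows from Fact \ref{fact:myerson}. \qed

\subsection{Proof of Proposition \ref{prop2}}

By scaling, assume $s=1$. Let $\rho=\sup|r|$, $r_j=r(v_j)$, and $X_j=r_1+\dots+r_j$, with $X_0=0$. Let $Z$ be standard normal, so that $\E|Z|=\sqrt{2/\pi}$. Let $h(y)=\tanh(ay)$, where $a$ is fixed and so large that
\begin{equation}\label{eq:h}
2/\E[Zh(Z)]<\sqrt{2\pi}+\eta .
\end{equation}
Let $H$ bound $|h'|$ and $|h''|$.

\medskip
\textsc{Step 1.} \textit{We approximate $h(X_n)$ by a martingale whose increments are linear in the $r_j$.}

Let $h_j(y)=\E h(y+r_{j+1}+\dots+r_n)$ and $P_j=h_j(X_j)$. Then $(P_j)$ is a martingale in $[-1,1]$ with $P_n=h(X_n)$. Define
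\[
M_j=P_0+\sum_{i\le j}h_i'(X_{i-1})\,r_i .
\]
By Taylor's theorem, $P_j=h_j(X_{j-1})+h_j'(X_{j-1})r_j+R_j$ with $|R_j|\le Hr_j^2/2$. Hence the $j$-th increment of $P-M$ is $R_j-\E[R_j\mid v_1,\dots,v_{j-1}]$. Its second moment is at most $H^2\rho^2/(4n)$. Thus $\E(P_n-M_n)^2\le H^2\rho^2/4$.

\medskip
\textsc{Step 2.} \textit{We stop the martingale.}

Let $\tau$ be the first $j$ with $|M_j|>1+\sqrt\rho$, and let $\tau=n$ if there is none. At every profile,
\[
|M_\tau|\le\bar M\coloneqq1+\sqrt\rho+H\rho .
\]
If $\tau<n$, then $|P_\tau-M_\tau|>\sqrt\rho$. By Doob's maximal inequality, $\Prob(\tau<n)\le H^2\rho/4$. Therefore
\begin{equation}\label{eq:close}
\|M_\tau-h(X_n)\|_2\le H\rho/2+(\bar M+1)H\sqrt\rho/2 .
\end{equation}

\textsc{Step 3.} \textit{We compute the incentives.}

We have $M_\tau=P_0+\sum_j\one\{\tau\ge j\}h_j'(X_{j-1})r_j$, and the coefficient of $r_j$ depends only on $v_1,\dots,v_{j-1}$. When $v_i$ is fixed at any value $\theta$, each term with $j\ne i$ still has mean zero. Hence
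\[
\E[M_\tau\mid v_i=\theta]=P_0+\gamma_ir(\theta),\qquad\text{where }\gamma_i=\E[\one\{\tau\ge i\}h_i'(X_{i-1})].
\]
Let $\bar\gamma=\frac1n\sum_i\gamma_i$. Since $\E r_i^2=1/n$, we have $\bar\gamma=\E[M_\tau X_n]$. By \eqref{eq:close}, Fact \ref{fact:sums} (iii), and uniform integrability, $\bar\gamma\to\E[Zh(Z)]$ along every sequence of instances with $\rho\to0$.

Let $\widetilde M(v)$ be the average of $M_\tau$ over the $n$ cyclic shifts of $v$. Then $\E[\widetilde M\mid v_i=\theta]=P_0+\bar\gamma r(\theta)$ for each $i$. Thus $c=(\widetilde M+\bar M)/\bar\gamma$ has the required conditional expectations, and $0\le c\le2\bar M/\bar\gamma$. By \eqref{eq:h}, $2\bar M/\bar\gamma\le\sqrt{2\pi}+\eta$ when $\rho$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm1}}

Let $\eta=\varepsilon/(4b)$ and $\delta=\kappa\eta\varepsilon/6$. Given $\omega$, each valuation is at most $\eta$ with probability at most $\varepsilon/4$. By Hoeffding's inequality, except with probability $\exp(-\varepsilon^2n/8)$, at most $\varepsilon n/2$ valuations are that low. In that case $L\ge\eta\varepsilon n/2$, so $\kappa L\ge3\delta n$. Also, $v_{\min}\le\delta$ except with probability at most $(1-\delta/b)^n$.

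When both events occur, $\kappa L-nv_{\min}\ge2\delta n>D$. By Lemma \ref{lem:structure} (ii),
\[
n^2\Prob(A)\le n^2\big(\exp(-\varepsilon^2n/8)+(1-\delta/b)^n\big)\le C .
\]
Let $k=k_0+D^{2/3}$. Lemma \ref{lem:main} gives $J\le Ck$. Lemma \ref{lem:decouple} with $Y=1$ then gives $\E K\le Ck\le C(1+D^{2/3})$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\ell=\min\{m,n-m\}$ and $q=\ell/n$. Let $\lambda_0=0$ if $m\le n/2$, and $\lambda_0=1$ otherwise. Let $T$ be the $m$-th highest of $n-1$ independent valuations, and let $U(y)=\E(y-T)_+$. By Fact \ref{fact:myerson}, in each efficient and Bayesian incentive compatible mechanism, each $U_i-U$ is constant.

Let $\beta=\Cov(U(\theta),\theta)/\Var\theta$. It lies in $[0,1]$ because the slope of $U$ does. Let $r(y)=U(y)-\beta y-\E[U(\theta)-\beta\theta]$. Then $\E r(\theta)=\E[\theta r(\theta)]=0$ and $\|r(\theta)\|_2=\sigma(U)$. Let $s=\sqrt n\,\sigma(U)$.

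\begin{lem}\label{lem:rent}
\begin{itemize}
\item[(i)] $q^{3/2}/C\le\sigma_{m/n}\le Cq^{3/2}$.
\item[(ii)] $\sigma(U)\sim\sigma_{m/n}$ as $\ell\to\infty$.
\item[(iii)] $|\beta-\lambda_0|\le Cq^2$ and $\sup|r|\le Cq$.
\end{itemize}
\end{lem}

\begin{proof}
We have $(y-T)_+=y-T+(T-y)_+$, and $T$ is the $(n-m)$-th lowest of the $n-1$ valuations. Hence the reflection $y\mapsto1-y$ reduces the case $m>n/2$ to the case $m\le n/2$. Assume the latter, so that $q=m/n$. Choose $b$ with $1/b\le g\le b$, and write $p=p_q$. Then $q/b\le1-p\le bq$ and $p\ge q/b$.

(i) The upper bound follows from $\|(\theta-p)_+\|_2\le(1-p)\sqrt q$. The interval $[p-q/b,p+q/b]$ lies in $[0,1]$. By scaling, the squared Lebesgue $L^2$ distance on this interval from $(y-p)_+$ to the affine functions is a positive constant times $(q/b)^3$. This gives the lower bound.

(ii) The variable $1-G(T)$ has the Beta$(m,n-m)$ distribution. Its mean is $q$, and its variance is at most $q^2/\ell$. Hence $\|T-p\|_2\le bq/\sqrt\ell$. For fixed $T$, the $L^2(G)$ distance between $(\cdot-T)_+$ and $(\cdot-p)_+$ is at most $|T-p|\,(q+1-G(T))^{1/2}$. By the Minkowski and Cauchy--Schwarz inequalities,
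\[
|\sigma(U)-\sigma_{m/n}|\le\|U(\theta)-(\theta-p)_+\|_2\le\frac{bq}{\sqrt\ell}\sqrt{2q}.
\]
Now use (i).

(iii) We have $0\le U\le\E(1-T)\le bq$ and $\E U(\theta)\le b\,\E(1-G(T))^2\le2bq^2$. Hence $\beta\le\E U(\theta)/\Var\theta\le Cq^2$, and $\sup|r|\le Cq$.
\end{proof}

By Lemma \ref{lem:rent}, $s$ is of order $q\sqrt\ell$, so $q=o(s)$ and $\sup|r|=o(s)$. It remains to show that $D^*$ and $D^{**}$ are asymptotic to $\sqrt{2\pi}\,ns$.

\medskip
\noindent\textbf{Upper bound.}
Let $\beta'=\beta$ if $q\ge n^{-1/4}$, and $\beta'=\lambda_0$ otherwise. Let $\tilde r(y)=r(y)+(\beta-\beta')(y-\mu)$. By Lemma \ref{lem:rent}, $\sup|\tilde r|\le Cq$ and
\[
n\,\E\tilde r(\theta)^2=s^2+n(\beta-\beta')^2\Var\theta\sim s^2 .
\]
Proposition \ref{prop2} gives a dividend $c$ for $\tilde r$ with $0\le c\le(\sqrt{2\pi}+o(1))s$.

Let $\lambda=1$ if the fractional part of $G(v_1)+G(v_2)$ is less than $\beta'$, and $\lambda=0$ otherwise. Conditional on any one valuation, this fractional part is uniform, so $\E[\lambda\mid v_i]=\beta'$. Give the objects to the $m$ highest bidders, breaking ties by index.

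This dividend mechanism is deterministic, efficient, and individually rational. Its interim utilities equal $U$ up to constants, so it is Bayesian incentive compatible by Proposition \ref{prop1}. If $q\ge n^{-1/4}$, then $s\ge n^{1/8}/C$ and $|\lambda S-W|\le n$. Otherwise $\lambda\equiv\lambda_0$ and $|\lambda S-W|\le nq$. In both cases $|\lambda S-W|=o(ns)$. By \eqref{eq:deficit}, the deficit always lies between $-o(ns)$ and $(\sqrt{2\pi}+o(1))ns$. This bounds both $D^*$ and $D^{**}$.

\medskip
\noindent\textbf{Lower bound.}
Take an efficient, Bayesian incentive compatible dividend mechanism. Assume either that it is $D$-admissible or that its total payment stays in an interval of length $D$. Let $B=D/n$. Since $\sqrt{2\pi}<3$, we may assume $B\le3s$. Let $F=\{\lambda\ne\lambda_0\}$ and $\nu=\Prob(F)$.

\medskip
\textsc{Step 1.} \textit{We derive an inequality for each test function.}

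By \textit{efficiency}, $|\lambda S-W|/n\le q+\one_F$. \textit{Individual rationality}, when it is assumed, gives $c\ge-v_{\min}$. Under either assumption, \eqref{eq:deficit} shows that there is a variable $c^\circ$, with values in a fixed interval of length $B$, such that
\[
|c-c^\circ|\le v_{\min}+q+\one_F .
\]
Note that $\|v_{\min}\|_2\le C/n\le Cq$.

For a bounded function $\varphi$ with $\E\varphi(\theta)=0$, let
\[
X_\varphi=\sum_i\varphi(v_i),\qquad Y_\varphi=\sum_i\big(v_i\varphi(v_i)-\E[\theta\varphi(\theta)]\big).
\]
Multiply the utility $\lambda v_i+c$ by $\varphi(v_i)$, sum over $i$, and take expectations. This gives
\[
n\,\E\big[\varphi(\theta)\big(U(\theta)-\theta\,\E\lambda\big)\big]=\E[(\lambda-\lambda_0)Y_\varphi]+\E[cX_\varphi].
\]
Since $X_\varphi$ has mean zero, $|\E[c^\circ X_\varphi]|\le B\,\E(X_\varphi)_+$. By H\"older's inequality,
\begin{equation}\label{eq:test}
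\begin{split}
n\,\big|\E\big[\varphi(\theta)\big(U(\theta)-\theta\,\E\lambda\big)\big]\big|
\le{}&B\,\E(X_\varphi)_++Cq\|X_\varphi\|_2\\
&+\nu^{3/4}\big(\|X_\varphi\|_4+\|Y_\varphi\|_4\big).
\end{split}
\end{equation}

\textsc{Step 2.} \textit{We show that $\nu^{3/4}\le Cq$.}

Take $\varphi(y)=y-\mu$. The left-hand side of \eqref{eq:test} is $n|\beta-\E\lambda|\Var\theta$. By Fact \ref{fact:sums} (ii), $\E(X_\varphi)_+$ and all the norms on the right are at most $C\sqrt n$. Since $\nu=|\E\lambda-\lambda_0|$, Lemma \ref{lem:rent} gives
\[
\nu\le Cq^2+\frac{C(s+\nu^{3/4})}{\sqrt n}\le Cq^{3/2}+\frac{C\nu^{3/4}}{\sqrt n}.
\]
Thus either $\nu\le Cq^{3/2}$ or $\nu\le C/n^2\le Cq^2$. In both cases $\nu^{3/4}\le Cq$.

\medskip
\textsc{Step 3.} Take $\varphi=r$. The left-hand side of \eqref{eq:test} is $s^2$. By Fact \ref{fact:sums}, $\E(X_r)_+\sim s/\sqrt{2\pi}$, and all the norms on the right are at most $Cs$. Hence
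\[
s\le(1+o(1))\frac{B}{\sqrt{2\pi}}+Cq .
\]
Since $q=o(s)$, we conclude that $D\ge(\sqrt{2\pi}-o(1))ns$. \qed

\subsection{Proof of Theorem \ref{thm4}}

We prove Theorem \ref{thm4} before Theorem \ref{thm3}, because both use the following lemma.

\begin{lem}\label{lem:general}
In the environment of Section \ref{subsec:hetero}, take a sequence of $D_n$-admissible mechanisms for $n$ agents. Let $\bar U^n$ be the average of the agents' interim utilities. If $\sqrt n\,\sigma(\bar U^n)\to\infty$, then $D_n\ge(\sqrt{2\pi}-o(1))\,\sigma(\bar U^n)\,n^{3/2}$.
\end{lem}

\begin{proof}
We omit the index $n$. Let $\beta$ attain $\sigma(\bar U)$, let $r$ be the function $\bar U(\theta)-\beta\cdot\theta$ minus its mean, and let $s=\sqrt n\,\sigma(\bar U)$. By \textit{Bayesian incentive compatibility}, any two values of $\bar U$ differ by at most $1$, so $|r|\le2$.

Let $(\lambda,-c)$ be the reference bundle, where $\lambda$ is the first suitable package in a fixed ordering of $\mathcal A$. Agent $i$ obtains $v_i(\lambda)+c$. \textit{Individual rationality} gives $c\ge-1$, and the bound on the deficit gives $c\le D/n+1$. Let $\bar\beta\in\Delta(\mathcal A)$ be the distribution of $\lambda$. The first-order condition for $\beta$ gives $\E[r(\theta)\,(\bar\beta-\beta)\cdot\theta]\le0$.

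Let $X=\sum_ir(v_i)$ and $Y_a=\sum_i\big(r(v_i)v_i(a)-\E[r(\theta)\theta(a)]\big)$. Then $\|Y_a\|_2\le s$. Computing $\E\sum_ir(v_i)(v_i(\lambda)+c)$ in two ways, we obtain
\[
s^2+n\,\E[r(\theta)\,\beta\cdot\theta]=n\,\E[r(\theta)\,\bar\beta\cdot\theta]+\sum_{a\in\mathcal A}\E[\one\{\lambda=a\}Y_a]+\E[cX].
\]
Hence $s^2\le|\mathcal A|s+(D/n+2)\,\E X_+$. Since $s\to\infty$, Fact \ref{fact:sums} (iii) gives $\E X_+\sim s/\sqrt{2\pi}$. The lemma follows.
\end{proof}

\noindent\textbf{Lower bound.}
On a convex type space, the allocation rule of a Bayesian incentive compatible mechanism determines each interim utility up to a constant \citep{KM01}. Thus $\sigma(\bar U^n)=\sigma(U^n)$ for each such mechanism with allocation rule $x^n$, and Lemma \ref{lem:general} applies.

\medskip
\noindent\textbf{Upper bound.}
Define $\beta$, $r$, and $s$ from $U^n$ as in the proof of Lemma \ref{lem:general}. Since $|r|\le2$ and $s\to\infty$, Proposition \ref{prop2} gives a dividend $c$ for $r$ with $0\le c\le(\sqrt{2\pi}+o(1))s$. Draw $\lambda$ from $\beta$, independently of the reports, and set
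\[
t_i=v_i(x_i^n)-v_i(\lambda)-c .
\]
This mechanism is egalitarian-equivalent and individually rational. Its interim utilities equal $U^n$ up to constants. Hence its interim payments differ by constants from those of a Bayesian incentive compatible mechanism with the same allocation rule, so it is Bayesian incentive compatible. Its deficit is at most $nc+n\le(\sqrt{2\pi}+o(1))ns$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Given a mechanism, let $\bar Q=\frac1n\sum_iQ_i$ and $\bar U=\frac1n\sum_iU_i$. By the law of large numbers, $\E L/n\to d_0$. Changing one valuation changes $L$ by at most $1$. By the bounded differences inequality, for each $\eta>0$,
\begin{equation}\label{eq:L}
\Prob(|L-\E L|\ge\eta n)\le2\exp(-2\eta^2n).
\end{equation}

\noindent\textbf{Part (i), lower bound.}
Let $k=(3g(1)^2D^2/(2\pi))^{1/3}$. Then $k\to\infty$, $k=o(n)$, and $D=\sqrt{2\pi/3}\,k^{3/2}/g(1)$.

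As $a\to0$, we have $1-p_a\sim a/g(1)$ and $\E(\theta-p_a)_+^2\sim a^3/(3g(1)^2)$. The projection of $(\theta-p_a)_+$ on the affine functions has norm $O(\E(\theta-p_a)_+)=O(a^2)$. Hence $\sigma_a^2\sim a^3/(3g(1)^2)$.

Fix $\eta\in(0,1)$ and let $m'=\lfloor(1-\eta)k\rfloor$. By Theorem \ref{thm2}, $D^*(n,m')\sim(1-\eta)^{3/2}D$. For large $n$ we have $m'\le m$, so some $D$-admissible mechanism serves the $m'$ highest valuations. Since $m'=o(n)$, its expected surplus is asymptotic to $m'$. As $\eta$ is arbitrary, $W^*\ge(1-o(1))k$.

\medskip
\noindent\textbf{Part (i), upper bound.}
Take any $D$-admissible mechanism. Since $W\le K$, it suffices to show that $\E K\le(1+o(1))k$.

Lemmas \ref{lem:structure}--\ref{lem:main} apply with $\varepsilon=1/2$ and $\kappa=1$. For each $\eta>0$, Lemma \ref{lem:structure} (ii) gives $\Prob(A)\le\Prob(L\le D+\eta n)+\Prob(v_{\min}>\eta)$. For small $\eta$, this is exponentially small in $n$ by \eqref{eq:L}. Lemma \ref{lem:main} then gives $J\le Ck$.

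Define
\[
\rho=\frac{k}{ng(1)},\qquad\varphi(y)=\Big(1-\frac{1-y}{\rho}\Big)_+,\qquad X=\sum_i\big(\varphi(v_i)-\E\varphi(\theta)\big).
\]
Then $\rho\to0$ and $\Var X\sim n\,\E\varphi(\theta)^2\sim k/3$. By Fact \ref{fact:sums} (iii), $\E X_+\sim\sqrt{k/(6\pi)}$. By Fact \ref{fact:sums} (i) and Lemma \ref{lem:decouple}, $\E[KX_+]\le Ck^{3/2}$.

Outside $A$, each agent obtains $c$, and $0\le nc\le D+K$ by \eqref{eq:deficit}. Multiply the utility of agent $i$ by $n(\varphi(v_i)-\E\varphi(\theta))$, sum over $i$, and take expectations. Using Lemma \ref{lem:structure} (iii) on $A$, we obtain
\begin{equation}\label{eq:covup}
n^2\Cov\big(\varphi(\theta),\bar U(\theta)\big)\le\E[(D+K)X_+]+Cn^2\Prob(A)=(1+o(1))\frac{k^2}{3g(1)} .
\end{equation}

By Fact \ref{fact:myerson} and Fubini's theorem, the covariance equals $\int_0^1\bar Q(y)\Gamma(y)\,dy$, where
\[
\Gamma(y)=\int_y^1\varphi\,dG-(1-G(y))\,\E\varphi(\theta).
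\]
Since $\varphi$ is nondecreasing, $\Gamma\ge0$. Uniformly for $y\in[1-\sqrt\rho,1]$, the first term of $\Gamma(y)$ is $(1+o(1))\,g(y)\rho\,(1-\varphi(y)^2)/2$. On the same interval, the second term is at most
\[
C\rho(1-y)\le C\rho^{3/2}(1-\varphi(y))\le C\rho^{3/2}(1-\varphi(y)^2).
\]
Let $K'=n\int_{1-\sqrt\rho}^1\bar Q\,dG$ be the expected number of winners with valuations in this interval. Then
\begin{align*}
n^2\Cov\big(\varphi(\theta),\bar U(\theta)\big)
&\ge(1-o(1))\frac{k}{2g(1)}\;n\int_{1-\sqrt\rho}^1\bar Q\,(1-\varphi^2)\,dG\\
&\ge(1-o(1))\frac{k}{2g(1)}\big(K'-n\,\E\varphi(\theta)^2\big).
\end{align*}
Together with \eqref{eq:covup}, this gives $K'\le(2/3+1/3+o(1))k$.

Each remaining winner has $\zeta_i\ge1/(g(1)\sqrt\rho)$, and this lower bound tends to infinity. Since $J\le Ck$, the expected number of such winners is $o(k)$. Hence $\E K\le(1+o(1))k$.

\medskip
\noindent\textbf{Parts (ii) and (iii), upper bound.}
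Let $D/n^{3/2}\to d\in[0,\infty)$, and take any sequence of $D$-admissible mechanisms. By Helly's theorem, each subsequence has a further subsequence along which $\bar Q$ converges pointwise to a nondecreasing function $Q$. Then $\E Q(\theta)\le\alpha$, $\E W/n\to\E[\theta Q(\theta)]$, and $\sigma(\bar U)\to\sigma(U_Q)$.

If $\sigma(U_Q)>0$, Lemma \ref{lem:general} gives $\sqrt{2\pi}\,\sigma(U_Q)\le d$. If $\sigma(U_Q)=0$, the same inequality is trivial. Hence $\limsup W^*/n\le V(d)$. Finally, $\sigma(U_Q)=0$ only if $Q$ is constant almost everywhere, so $V(0)=\alpha\mu$.

\medskip
\noindent\textbf{Part (ii), lower bound.}
For large $n$ we have $m\le n-m$. Define a dividend mechanism as follows.
\begin{itemize}
\item Suppose $L\le D-1$. With probability $m/n$, set $\lambda=1$ and serve the $m$ highest bidders. Otherwise, set $\lambda=0$ and serve $m$ of the other $n-m$ agents, chosen uniformly.
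\item Suppose $L>D-1$. Set $\lambda=0$ and serve $m$ agents chosen uniformly.
\end{itemize}
At every profile, each agent is served with probability $m/n$. Let
\[
\chi(y)=\frac mn\,y\,\Prob(L>D-1\mid v_1=y),\qquad c=\sum_j\chi(v_j)\ge0 .
\]
Then $\E[\lambda v_i+c\mid v_i=y]$ equals $(m/n)y$ plus a constant. By Proposition \ref{prop1}, the mechanism is Bayesian incentive compatible.

We have $\chi\le\Prob(L>D-2)$, which is exponentially small by \eqref{eq:L}. Hence $nc\le1$ for large $n$. When $\lambda=1$, $S-W=L\le D-1$. By \eqref{eq:deficit}, the deficit never exceeds $D$. The mechanism is therefore $D$-admissible, and $\E W=m\mu$.

\medskip
\noindent\textbf{Part (iii), lower bound.}
Let $Q$ attain $V(d)$, and fix $\eta\in(0,1)$. Independently make each agent $i$ a candidate with probability $(1-\eta)Q(v_i)$. Serve all candidates if there are at most $m$ of them, and serve nobody otherwise.

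Each agent's interim allocation is $(1-\eta)\gamma_nQ$, where $\gamma_n$ is the probability that at most $m-1$ of the other agents are candidates. By the law of large numbers, $\gamma_n\to1$. This rule has rent $(1-\eta)\gamma_nU_Q$.

If $\sigma(U_Q)>0$, Theorem \ref{thm4} makes the rule part of a $D$-admissible mechanism for large $n$, because $\sqrt{2\pi}\,(1-\eta)\sigma(U_Q)<d$. If $\sigma(U_Q)=0$, the rent is $\beta\theta$ for some $\beta\in[0,1]$. In that case take $c=0$ and draw $\lambda=1$ independently with probability $\beta$. The deficit is then at most $n$, which is below $D$ for large $n$.

Thus $\liminf W^*/n\ge(1-\eta)V(d)$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
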